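# Offline Evaluation of Latent Contextual Bandits and the Exact Cost of Learning from Logged Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A cold-start algorithm adapts to each user, so evaluating it offline means predicting whole sessions that the log does not contain. We determine the cost of this prediction for latent contextual bandits with Gaussian noise. Let $\theta\le1$ be the expected number of times the log is guaranteed to show each arm to a user, divided by the length of the session to be predicted. We prove that $\varepsilon^{-2/\theta+o(1)}$ logged users are necessary and sufficient, both to evaluate an algorithm within $\varepsilon$ and to find one within $\varepsilon$ of Bayes-optimal. The upper bound is polynomial in the number of classes and linear in the dimension. It applies once sessions exceed a logarithmic length, and needs no separation, rank condition or recorded propensities. We also show that if propensities are recorded, polynomial evaluation is possible with no reward model at all.

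## 1 Introduction

Before a recommender meets new users, we would like to know how well it will serve them. Zhou and Brunskill [2016] model each user as a linear contextual bandit drawn from one of $N$ latent classes, and point out that deployed systems already hold large logs of past users. Two difficulties remain in their work. Their guarantee for learning from such users rests on spectral recovery of the classes [Chaganty and Liang, 2013], which requires a rank condition. They also report having no fully satisfactory way to evaluate their algorithm offline, because it is nonstationary, replay discards too much data, and their log has no propensities. Both lead to one question: how many logged users does it take to predict what an adaptive algorithm will do on a new user?

One answer is to replay each logged session separately [Li et al., 2011; Dudík et al., 2012; Mandel et al., 2015]. With $K$ arms, this needs logged sessions about $K$ times longer than the target length $L$. For sessions of equal length, importance sampling [Precup et al., 2000] can need $K^L$ users. The opposite answer is to pool all rounds into one long stream. That evaluates the algorithm on an average user and erases the benefit of personalization.

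We take an intermediate route: fit any $N$-class population that explains the log, then run the algorithm on the fit. The fitted classes may be far from the true ones. We show that the fit nevertheless predicts every algorithm at the best possible exponent. For uniform logs of length $L$, the error from $n$ users decays as $n^{-1/(2K)}$, up to an arbitrarily small loss in the exponent.

The closest results without identifiability assumptions are exponential in $N$ for long sessions. They are the online algorithm of Kwon et al. [2022] and the off-policy bound of Kwon et al. [2024]. Zhang and Jiang [2025] obtain polynomial bounds under revealing and belief-coverage conditions, whose constants blow up as classes become similar. In general partially observed models, history-dependent logging can force an exponential cost [Jajoo, 2026]. Our use of the three-lines theorem comes from lossy population recovery [Moitra and Saks, 2013; Polyanskiy et al., 2017], where symmetry reduces the problem to one dimension. Contextual bandits have no such reduction, and we replace it with a dimension-free operator inequality.

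Our main result is the exact exponent (Theorems 1–3). Our second result removes the reward model (Theorem 4). All results concern sample size, and we do not claim efficient computation.

## 2 Our Approach

### 2.1 Problem Formulation

A *population* $P$ has $N$ classes with weights $w_j$ and parameters $\beta_j\in\mathbb R^d$. Each user independently draws a hidden class $j$. In each round, a context $x=(x_a)_{a\in[K]}$ is drawn independently from a law $D$, and arm $a$ pays
$$r=\beta_j^\top x_a+\mathcal N(0,\sigma^2),\qquad \|\beta_j\|,\|x_a\|\le1 .$$
This is the model of Zhou and Brunskill with i.i.d. contexts and a common, known $\sigma\in(0,1]$. We assume nothing else about the weights, the parameters or $D$.

An *algorithm* $\mathcal B$ maps the current user's history and context to a distribution over arms. Write $P^{\mathcal B}$ for the law of its $L$-round session, and $V_P(\mathcal B)$ for its expected average reward. A Bayes-optimal algorithm maximizes $V_P$.

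The log contains $n$ sessions of $m$ rounds each. The logger may depend on everything observed so far, including earlier users, but it gives each arm probability at least $p$. Write $P^b$ for the law of one session under such a rule $b$. The *coverage* is
$$\theta=pm/L .$$
We assume $\theta\le1$, decreasing $p$ if necessary. For fixed $\theta<1$, replaying a single session may succeed only with probability exponentially small in $L$.

We will often *thin* the log, retaining each round with probability $p$ divided by the propensity of the logged arm. Let $J_t$ be that arm if round $t$ is retained, and $\bot$ otherwise. Given the past and the user's class, contexts and potential rewards, $J_t=a$ has probability exactly $p$. So the $J_t$ are i.i.d. and independent of the user. The *trace* consists of the contexts, the $J_t$ and the retained rewards. Its law $P^\circ$ does not depend on the logger.

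### 2.2 Fit a Population, Then Simulate

**Algorithm 1.** Input: the log, $N$, $\sigma$ and a failure probability $\alpha$.

1. Let $\mathcal G$ be a net of $N$-class populations, with mesh $\alpha/(8n)$ in the weights (in $\ell_1$) and $\alpha\sigma/(8nm)$ in each parameter.
2. Choose $\hat P\in\mathcal G$ to maximize
$$\prod_{u=1}^n\sum_{j=1}^N w_j\prod_{t=1}^m\mathcal N\big(r_{ut}\mid\beta_j^\top x_{ut,a_{ut}},\sigma^2\big).$$
3. To evaluate $\mathcal B$, report $V_{\hat P}(\mathcal B)$. To serve new users, maximize $V_{\hat P}$.

Step 2 uses neither $D$ nor the propensities. Step 3 takes $D$ as known. For evaluating a given algorithm, held-out logged contexts can replace $D$, at the usual Monte Carlo error.

### 2.3 Evaluate without a Reward Model

In the *unrestricted setting*, class $j$ is an arbitrary law $\mu_j$ for a context and its $K$ potential rewards, and a user's rounds are i.i.d. from $\mu_j$. The context space is arbitrary. Rewards lie in a finite set $\mathcal R\subset[0,1]$ with $|\mathcal R|\ge2$, as clicks do. We take $m=L$ and assume that propensities are recorded.

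The estimator gives the $nL$ logged rounds distinct random labels in $[nL]$, and lets $\mathcal B$ act on a label by looking up its context. Put $\mathcal Y=[nL]\times\mathcal R^K$. Let $\mathcal F$ be the finite family of $N$-class populations on $\mathcal Y$ whose weights are multiples of $1/n$ and whose classes are uniform on subsets of $\mathcal Y$.

A finite linear program gives the estimator of $V(\mathcal B)$ from $n_0$ traces that minimizes the worst expected absolute error over $\mathcal F$. We apply it to the labelled traces of the first $n_0$ users, with $n_0$ specified in the proof of Theorem 4.

## 3 Theoretical Analysis

Write $\mathrm{TV}$ for total variation and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$. The letters $c,C$ denote positive absolute constants, and $\varepsilon\in(0,1)$. Theorems 1–3 concern the model of Section 2.1.

**Theorem 1.** *Let $P,Q$ be $N$-class populations with the same $D$ and $\sigma$. For every logging rule $b$, every algorithm $\mathcal B$ and every $\eta\in(0,1/2]$,*
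$$\mathrm{TV}(P^{\mathcal B},Q^{\mathcal B})^2\le 8N\Big(64N^5H^2(P^b,Q^b)+2Ne^{-\eta^2Kpm/2}\Big)^{(1-\eta)\theta}.$$
*The same holds for arbitrary nonlinear mean rewards.*

**Theorem 2.** *Let $\eta\in(0,1/2]$, and suppose*
$$L\ge\frac{6\ln(8N/\varepsilon^2)}{K\eta^2\theta^2},\qquad n\ge CN^6d\,\Big(\frac{8N}{\varepsilon^2}\Big)^{\frac1{(1-\eta)\theta}}\ln\frac{2nm}{\sigma\alpha}.$$
*With probability at least $1-\alpha$, Algorithm 1 achieves $\mathrm{TV}(P^{\mathcal B},\hat P^{\mathcal B})\le\varepsilon$ for all $\mathcal B$ at once. All its values are then correct within $O(\varepsilon\sqrt{\ln(e/\varepsilon)})$, and the algorithm it selects is Bayes-optimal within the same order.*

**Theorem 3.** *For every $\eta\in(0,1)$ there are $C_\eta,\varepsilon_\eta>0$ with the following property. Let $K,d\ge2$, $p\le1/K$, $\sigma=1$, $\varepsilon<\varepsilon_\eta$ and*
$$N\ge C_\eta\theta^{-1}\ln(1/\varepsilon),\qquad C_\eta\theta^{-2}\ln(1/\varepsilon)\le L\le\varepsilon^{-\eta/20}.$$
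*For some known $D$ and known memoryless logger, at least $\varepsilon^{-(2-\eta)/\theta}$ users are needed to return an $\varepsilon$-optimal algorithm with probability $2/3$ on every population. As many are needed to evaluate a certain fixed algorithm within $\varepsilon$.*

To see that the bounds match, fix $K,p,\theta$ and $\sigma=1$. Let $N,d,L$ be $\varepsilon^{-o(1)}$, with $N$ and $L$ growing faster than $\ln(1/\varepsilon)$. The minimax number of users for both tasks is then
$$n=\varepsilon^{-2/\theta+o(1)} .$$

**Theorem 4.** *In the unrestricted setting, for every $\mathcal B$, the estimator of Section 2.3 has $\mathbb E|\hat V-V_P(\mathcal B)|\le\varepsilon$ using*
$$n=\big\lceil(2N/\varepsilon)^{C/p}L^5\ln^4(L|\mathcal R|)\big\rceil$$
*users, regardless of the context space and the class laws.*

When comparing two populations, we list their $M=2N$ classes together. Set $\nu_j=w_j/2$ for the classes of $P$ and $\nu_j=-w_j/2$ for those of $Q$. Then $\sum_j|\nu_j|=1$. In any experiment with class laws $P_j$, the total variation between the two populations is $\|\sum_j\nu_jP_j\|_1$.

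### Proof (Theorem 1)

We first convert total variation into a kernel sum. The rank arguments below are in the spirit of Croot et al. [2017] and Vybíral [2020].

**Lemma 1.** *For vectors $y_1,\dots,y_M$ in any Euclidean space, put*
$$T=\Big\|\sum_j\nu_j\mathcal N(y_j,I)\Big\|_1,\qquad F=\sum_{j,l}\nu_j\nu_le^{-\|y_j-y_l\|^2/4}.$$
*Then $T^2/M\le F\le M^4T^2$.*

*Proof.* Let $\psi_j$ be the square root of the density of $\mathcal N(y_j,I)$, and let $R=\sum_j\nu_j\psi_j\psi_j^*$ act on $L^2$. Since $\langle\psi_j,\psi_l\rangle=e^{-\|y_j-y_l\|^2/8}$, we have $\operatorname{tr}R^2=F$. Pairing $R$ with multiplication by the sign of $\sum_j\nu_j\psi_j^2$ shows that $T$ is at most the trace norm $\|R\|_1$. As $R$ has rank at most $M$, we get $T^2\le\|R\|_1^2\le MF$.

For the other inequality, take the product of the signed mixture with itself and push it forward by $(y,y')\mapsto(y-y')/\sqrt2$. The result has $L^1$ norm at most $T^2$. Its density relative to $\mathcal N(0,I)$ is
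$$g(z)=\sum_{j,l}\nu_j\nu_l\exp\Big(\frac{(y_j-y_l)^\top z}{\sqrt2}-\frac{\|y_j-y_l\|^2}4\Big).$$
Thus $g(0)=F$, and $\mathbb E|g(Z)|\le T^2$ for standard normal $Z$.

Draw $X_1,\dots,X_{M^2}$ independently from $\mathcal N(0,I/2)$. The terms with $j=l$ merge, so $g$ is a sum of fewer than $M^2$ exponentials. Each contributes rank one to the matrix $(g(X_a-X_{a'}))_{a,a'}$, which is therefore singular. A singular matrix cannot be strictly diagonally dominant, so
$$F\le\sum_{a\ne a'}|g(X_a-X_{a'})|.$$
Taking expectations gives $F\le M^4T^2$. ∎

The next lemma is the source of the exponent.

**Lemma 2.** *Let $\kappa$ be a real positive semidefinite $M\times M$ matrix with unit diagonal, and let $\Phi(z)=\sum_{j,l}\nu_j\nu_le^{-z(1-\kappa_{jl})}$. For $0<\lambda\le\Lambda$,*
$$\Phi(\Lambda)\le\big(M\Phi(\lambda)\big)^{\lambda/\Lambda}.$$

*Proof.* Since $\kappa$ is a Gram matrix, there are real vectors $y_j$ with $\|y_j-y_l\|^2=\lambda(1-\kappa_{jl})$. In the complex symmetric Fock space, consider the unit vectors
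$$e(y)=e^{-\|y\|^2/2}\bigoplus_{k\ge0}\frac{y^{\otimes k}}{\sqrt{k!}},\qquad\langle e(y),e(y')\rangle=e^{-\|y-y'\|^2/2}.$$
The operator $R=\sum_j\nu_je(y_j)e(y_j)^*$ has $\operatorname{tr}R^2=\Phi(\lambda)$ and rank at most $M$. Hence $\|R\|_1^2\le M\Phi(\lambda)$.

Identify $e(y)\otimes e(y')$ with $e(v)$, where $v=(y,y')$. This preserves inner products. For complex $|u|\le1$, let $A$ fix the vectors $(y,y)$ and multiply the vectors $(y,-y)$ by $u$. Both $A$ and $\Gamma=\bigoplus_kA^{\otimes k}$ are contractions, and
$$\langle e(v),\Gamma e(v)\rangle=e^{\langle v,Av\rangle-\|v\|^2}=e^{-(1-u)\|y-y'\|^2/2}.$$
It follows that
$$\big|\Phi\big(\lambda(1-u)/2\big)\big|=\big|\operatorname{tr}\big((R\otimes R)\Gamma\big)\big|\le\|R\|_1^2\le M\Phi(\lambda).$$

So one value of $\Phi$ controls the whole disc with diameter $[0,\lambda]$. In other words, $|\Phi(1/\zeta)|\le M\Phi(\lambda)$ when $\operatorname{Re}\zeta\ge1/\lambda$. Also $|\Phi(1/\zeta)|\le1$ whenever $\operatorname{Re}\zeta>0$. Apply the three-lines theorem on $t\le\operatorname{Re}\zeta\le1/\lambda$ at $\zeta=1/\Lambda$, and let $t\downarrow0$. ∎

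Let $f_j(x,a)$ be the mean reward of class $j$. A *design* $S$ is a list of independent pairs $(x,a)$ with $x\sim D$ and $a$ uniform. Define $T(S)$ and $F(S)$ as in Lemma 1, with $y_j=(f_j(x,a)/\sigma)_{(x,a)\in S}$. If $S$ has Poisson$(\lambda)$ length, then
$$\mathbb EF(S)=\Phi(\lambda),\qquad\text{where }\kappa_{jl}=\mathbb E_{x,a}\,e^{-(f_j(x,a)-f_l(x,a))^2/(4\sigma^2)}.$$
This $\kappa$ is an average of Gaussian kernel matrices, so Lemma 2 applies.

*The target session.* Observe one user on a design of Poisson$(KL)$ length and replay $\mathcal B$. At each entry, draw the arm that $\mathcal B$ would choose, and accept the entry if the arms agree. Given the class, the past and the context, acceptance has probability $1/K$.

The accepted entries therefore follow the law of a session of $\mathcal B$, independently of the acceptance pattern. Replay completes $L$ rounds with probability $\Pr(\mathrm{Poisson}(L)\ge L)\ge1/2$. Data processing and Lemma 1 give
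$$\mathrm{TV}(P^{\mathcal B},Q^{\mathcal B})^2\le4\big(\mathbb ET(S)\big)^2\le4M\Phi(KL).\tag{1}$$

*The logged session.* Let $H_k^2$ be the squared Hellinger distance between the populations on a random design of length $k$. It is nondecreasing in $k$.

Thinning turns a logged session into a design of Binomial$(m,Kp)$ length. That length is at least $\lfloor Kpm\rfloor$ with probability at least $1/2$. So for a design of any fixed length $k\le Kpm$,
$$\mathbb ET(S)^2\le H_k^2\le2H^2(P^b,Q^b).$$

Take $\lambda=(1-\eta)Kpm$. A Poisson$(\lambda)$ variable exceeds $Kpm$ with probability at most $e^{-\eta^2Kpm/2}$, and $F\le1$ always. By Lemma 1,
$$\Phi(\lambda)\le2M^4H^2(P^b,Q^b)+e^{-\eta^2Kpm/2}.\tag{2}$$
Since $\lambda/(KL)=(1-\eta)\theta$, combining (1), Lemma 2 and (2) proves the theorem. ∎

### Proof (Theorem 2)

Call $Q$ *bad* if $\mathrm{TV}(P^{\mathcal B},Q^{\mathcal B})>\varepsilon$ for some $\mathcal B$. Put $\tau=(\varepsilon^2/(8N))^{1/((1-\eta)\theta)}$. Since $Kpm=K\theta L$, the condition on $L$ gives $2Ne^{-\eta^2Kpm/2}\le\tau/2$. By Theorem 1, a bad $Q$ satisfies $H^2(P^b,Q^b)\ge\tau/(128N^5)$ for every logging rule $b$.

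Let $Z_Q$ be the likelihood ratio of $Q$ to $P$ on the whole log. The context and logger factors cancel, so $\hat P$ maximizes $Z_Q$ over $\mathcal G$. For bad $Q$, conditioning on one user after another gives
$$\mathbb E\sqrt{Z_Q}\le e^{-n\tau/(256N^5)} .$$
The net can be chosen with $\ln|\mathcal G|=O(Nd\ln(2nm/(\sigma\alpha)))$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ every bad $Q\in\mathcal G$ has $Z_Q<1/2$.

By coupling, some $Q_0\in\mathcal G$ generates a whole log within total variation $\alpha/4$ of the true one. The event $\{Z_{Q_0}<1/2\}$ is at most half as likely under $Q_0$ as under $P$, so its probability under $P$ is at most $\alpha/2$. Hence $\hat P$ is not bad, with probability at least $1-\alpha$.

Finally, a session's average reward has absolute value at most $1+|Z|$, where $Z\sim\mathcal N(0,\sigma^2/L)$ is the average noise. Truncating it at $1+\sqrt{2\ln(1/\varepsilon)}$ gives the claims about values. ∎

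### Proof (Theorem 3)

We hide a sign in the parity of a lattice point, a device familiar from Gaussian deconvolution. Set
$$\gamma=\frac\eta{20},\quad \ell=\lceil(1-\gamma)L\rceil,\quad\lambda=\ln\frac{\gamma}{18L\varepsilon},\quad h^2=\frac{\pi^2}{2\lambda\ell},\quad v_0=\frac{2\lambda}{\pi^2\gamma\theta}.$$
For small $\varepsilon$, we have $(1-2\gamma)\ln(1/\varepsilon)\le\lambda\le\ln(1/\varepsilon)$.

Give each integer $j$ with $|j|\le k=\lceil2\sqrt{v_0\lambda/\theta}\rceil$ a weight proportional to $e^{-j^2/(2v_0)}$. In the population $P_\pm$, class $j$ has
$$\beta_j=(1/2+jh,\;s/2),\qquad s=\pm(-1)^j .$$
For large $C_\eta$, we have $2k+1\le N$ and $kh\le1/4$, so these populations are allowed.

A context is *special* with probability $1/L$ and *ordinary* otherwise. In an ordinary context, arm 1 has feature $e_1$ and the other arms have feature $0$. In a special context, arm 1 has $e_2$ and the others have $-e_2$, so choosing an arm amounts to choosing a sign. The logger independently plays arm 1 with probability $p$ and divides the rest evenly.

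*The logs are close.* First remove the truncation $|j|\le k$, and reveal each user's $s$. Let $t$ be the number of ordinary pulls of arm 1, and $\bar r$ their average reward. Given the contexts and arms, $(\bar r,s)$ is sufficient, and $\bar r$ has the same law in both populations.

Given $t$ and $\bar r$, the law of $j$ is a discrete Gaussian with variance parameter $v$, where $1/v=1/v_0+th^2$. Except with probability $e^{-\gamma^2\theta L/3}\le e^{-2\lambda/\theta}$, we have $t\le(1+\gamma)\theta L$. In that case,
$$\frac1v\le\frac{(1+4\gamma)\pi^2\theta}{2\lambda}\le1 .$$
Whatever the centre of this Gaussian, Poisson summation gives
$$\big|\mathbb E[(-1)^j\mid t,\bar r]\big|\le\frac{\sum_{i\text{ odd}}e^{-\pi^2vi^2/2}}{1-\sum_{i\ne0}e^{-2\pi^2vi^2}}\le3e^{-\pi^2v/2}.$$

Two random signs with means $a$ and $-a$ have squared Hellinger distance at most $2a^2$. The truncation removes mass at most $2e^{-k^2/(2v_0)}\le2e^{-2\lambda/\theta}$. Together these facts give
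$$H^2(P_+^b,P_-^b)\le C\exp\Big(-\frac{2\lambda}{(1+4\gamma)\theta}\Big)\le C\varepsilon^{(2-12\gamma)/\theta}.$$
A test that is correct with probability $2/3$ under both populations needs $nH^2\ge1/9$. For small $\varepsilon$, this forces $n\ge\varepsilon^{-(2-\eta)/\theta}$. It remains to show that either task yields such a test.

*Evaluation.* Call the first special round *marked* if it occurs after round $\ell$. A marked round exists with probability $q\ge(L-\ell)/(eL)\ge\gamma/6$.

Consider the algorithm that plays arm 1 in all ordinary rounds. In the marked round it picks a sign with mean $\cos(\pi(\bar r-1/2)/h)$, where $\bar r$ now averages the first $\ell$ rewards. In other special rounds it picks a fair sign. Given $j$, the cosine has expectation $(-1)^je^{-\lambda}$. The values under $P_+$ and $P_-$ therefore differ by $qe^{-\lambda}/L\ge3\varepsilon$.

*Optimization.* Given any $\mathcal B$, define $\mathcal B_\pm$ as follows. It plays arm 1 in ordinary rounds, uses $\pm$ the cosine rule in the marked round, and copies an internal simulation of $\mathcal B$ in other special rounds. The simulation is exact: a zero-feature arm returns fresh noise, and switching signs negates the reward in law.

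In ordinary rounds, $\mathcal B_\pm$ earns at least as much as $\mathcal B$ in expectation. Before the marked round, $j$ and the history have the same joint law in both populations. So the expected rewards of $\mathcal B$ in that round under $P_+$ and $P_-$ sum to zero. Hence
$$\sum_\pm\big(V_{P_\pm}(\mathcal B_\pm)-V_{P_\pm}(\mathcal B)\big)\ge qe^{-\lambda}/L\ge3\varepsilon .$$
No algorithm is $\varepsilon$-optimal for both populations. ∎

### Proof (Theorem 4)

We need a substitute for Theorem 1 that allows any reward law. Its role is similar to that of the reverse noise inequality for sparse functions in De et al. [2016]. Its proof uses interpolation with a varying exponent, following Stein [1956].

**Lemma 3.** *There is an absolute $c\in(0,1/2]$ such that, in the unrestricted setting with finitely many contexts, any two $N$-class populations satisfy*
$$\mathrm{TV}(P^{\mathcal B},Q^{\mathcal B})\le4N^2\,\mathrm{TV}(P^\circ,Q^\circ)^{cp}.$$

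*Proof.* By continuity, assume that every class has full support. Let $\delta\in(0,1)$ be any upper bound on $\mathrm{TV}(P^\circ,Q^\circ)$.

Fix a class $i$, run $\mathcal B$ on it, and draw independent uniform variables $U_t\in[0,1]$. Let $d_{jt}$ and $\rho_{jt}$ be the likelihood ratios of class $j$ to class $i$ for the context and for the reward in round $t$. For $s\in\mathbb C\setminus(-\infty,-1]$, define the random analytic function
$$g(s)=\sum_j\nu_j\prod_{t=1}^Ld_{jt}\big(1+\xi_t(\rho_{jt}-1)\big),\qquad\xi_t=\frac1{1+sU_t^2}.$$
On sessions where class $i$ has the largest likelihood, $|g(0)|\le1$. These sessions contribute at most $\mathbb E|g(0)|^q$ to the total variation, for any $q\in(0,1]$. Summing over $i$, it suffices to prove $\mathbb E|g(0)|^q\le M\delta^{cp}$ for some such $q$.

*Step 1: large real $s$.* For $s\ge0$, the $j$th product is the density of a hybrid session. Its contexts come from class $j$. Its reward in round $t$ comes from class $j$ with probability $\xi_t$, and otherwise from class $i$.

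If $\mathbb E\xi\le p$, the hybrid session can be generated from a trace without knowing $j$. When $J_t$ equals the arm chosen by $\mathcal B$, use the logged reward with probability $\mathbb E\xi/p$. In all other cases, draw the reward from class $i$. Then draw $U_t$ from its conditional law given which source was used. Since $\mathbb E\xi\le\pi/(2\sqrt s)$, data processing gives
$$\mathbb E|g(s)|\le\delta\qquad\text{whenever }\sqrt s\ge\pi/(2p).\tag{3}$$

*Step 2: complex $s$.* Call $(s,q)$ *good* if some real $A$ satisfies
$$\mathbb E|1+\xi(\rho-1)|^q\le1+A(\rho-1)\qquad\text{for all }\rho>0 .$$
Likelihood ratios have conditional mean one. So for a good pair with $q\le1$, successive conditioning gives $\mathbb E|g(s)|^q\le M$. We exhibit two families of good pairs.

(a) Let $\Omega_0=\{s:\ 10/11<\operatorname{Re}(1+s)<10^9,\ |\operatorname{Im}s|<\operatorname{Re}(1+s)/7\}$. Then $(s,1/2)$ is good for every $s\in\Omega_0$.

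Indeed, $sU^2\in\Omega_0$ by convexity. So $y=\xi(\rho-1)$ has real part $u\ge-1.1$ and $|\operatorname{Im}y|\le|u|/7$. On this range, $(1+u)/2+u^2/16\ge1/49$. Hence
$$|1+y|^2\le(1+u)^2+u^2/49\le(1+u/2)^4 .$$
Taking fourth roots and averaging proves (a).

(b) Let $\operatorname{Re}z>0$, $k=|z|$ and $\gamma=\operatorname{Re}z/k$, with $k\gamma^3\ge2$. For an absolute $C_1\ge2$, the pair $(z^2,q)$ is good whenever $q\le\gamma^3/(2C_1)$.

We use the inequality $|t+z^2u^2|\ge\gamma(t+k^2u^2)$, valid for $t\ge0$. Define
$$I(z,t)=\int_0^1\frac{du}{(t+z^2u^2)(1+z^2u^2)},\qquad\Psi(z)=\int_1^\rho(t-1)I(z,t)\,dt .$$
The variable $X_z=\ln|1+\xi(\rho-1)|=\operatorname{Re}\int_1^\rho dt/(t+z^2U^2)$ satisfies
$$\mathbb EX_z=(\rho-1)\operatorname{Re}\mathbb E\xi-\operatorname{Re}\Psi(z),\qquad|X_z|\le|X_k|/\gamma .$$

Extended to $[0,\infty)$, the integral defining $I$ equals $G(t)/z$ with $G(t)>0$, by scaling and analytic continuation. The added part has modulus at most
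$$\frac1{\gamma^2k}\int_k^\infty\frac{du}{(t+u^2)(1+u^2)}\le\frac{G(t)}{\gamma^2k^2}.$$
The last step holds because $1/(t+u^2)$ is decreasing and $[k,\infty)$ carries at most a $1/k$ share of $\int_0^\infty du/(1+u^2)$. Thus $\operatorname{Re}I(z,t)\ge\gamma G(t)/(2k)\ge\gamma I(k,t)/2$, and so $\operatorname{Re}\Psi(z)\ge\gamma\Psi(k)/2$.

Let $\varphi(y)=e^y-1-y$. We have $\varphi(y)\le\varphi(|y|)$, and $\varphi(ty)\le t^2\varphi(y)$ for $y\ge0$ and $t\in[0,1]$. We claim that for $q\le\gamma/4$,
$$\mathbb E\varphi(qX_z)\le C_1(q/\gamma)^2\Psi(k).$$
For $\rho\ge1$, this follows from $X_k\ge0$ and $\mathbb E\varphi(X_k)=\Psi(k)$. For $\rho<1$, we have $|X_k|\le(1-\rho)\ln(1+(kU)^{-2})$, so the left side is at most
$$\Big(\frac{4q(1-\rho)}\gamma\Big)^2\frac1k\int_0^\infty\varphi\big(\tfrac14\ln(1+u^{-2})\big)\,du .$$
This integral is finite. Restricting to $u\le1/k$ in $I$ gives $\Psi(k)\ge(1-\rho)^2/(8k)$, which proves the claim. Now $\mathbb Ee^{qX_z}=1+q\mathbb EX_z+\mathbb E\varphi(qX_z)$ proves (b).

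*Step 3: interpolation.* We use the following principle for a locally bounded random analytic function $f$ on an open set $\Omega$. Let $h\ge1$ be harmonic. Suppose that $\mathbb E|f|^{1/h}\le M$ on $\Omega$, and that $\mathbb E|f|^{1/h}\le M\delta^{1/h}$ on a closed set $E\subset\Omega$. Let $v\le1$ be harmonic on $\Omega\setminus E$, with $\limsup v\le0$ at the boundary of $\Omega$, including infinity. Then
$$\mathbb E|f|^{1/h}\le M\delta^{v/h}\quad\text{on }\Omega\setminus E.\tag{4}$$

To prove (4) at a point $z_0$ where the left side is nonzero, let $W$ be $|f(z_0)|^{1/h(z_0)}$ normalized to have mean one. The function
$$\psi(z)=\mathbb E[W\ln|f(z)|]-h(z)\big(\mathbb E[W\ln W]+\ln M\big)$$
is subharmonic. By Jensen's inequality, $\psi\le h\ln(\mathbb E|f|^{1/h}/M)$, with equality at $z_0$. The maximum principle applied to $\psi-v\ln\delta$ gives (4).

First apply (4) to $f(z)=g(z^2)$, with $z_1=10^5/p$, $E=[z_1,\infty)$ and
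$$\Omega=\{z:\operatorname{Re}z>0,\ \operatorname{Re}z>6\operatorname{Re}z^{3/4}\},\qquad h=C_1\operatorname{Re}z^{3/4},$$
$$v=\frac2\pi\operatorname{Re}\arcsin\frac z{z_1}-\frac6{z_1}\operatorname{Re}z^{3/4}.$$
Since $\operatorname{Re}z^{3/4}\ge k^{3/4}/3$, points of $\Omega$ satisfy $\gamma>2k^{-1/4}$. So (b) applies with $q=1/h$, and (3) gives the bound on $E$.

The boundary condition holds because $\frac2\pi\operatorname{Re}\arcsin\zeta\le\operatorname{Re}\zeta$ in the right half-plane, and because $v\to-\infty$ at infinity. On $[10^4,2\cdot10^4]$ we have $v\ge z(2/\pi-0.6)/z_1\ge p/400$. With $h_0=C_1(2\cdot10^4)^{3/4}$, Jensen's inequality yields
$$\mathbb E|g(s)|^{1/h_0}\le M(\delta^{p/400})^{1/h_0}\qquad\text{for }s\in[10^8,4\cdot10^8].$$

Now apply (4) on $\Omega_0$, using (a), the constant $h_0$, and the harmonic measure of this segment as $v$. Its value at $0$ is a positive absolute constant. This proves the lemma. ∎

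The next lemma replaces a model class with a few hidden samples. It uses the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. From now on, $V_P$ means $V_P(\mathcal B)$.

**Lemma 4.** *Let $\delta\in(0,1/2]$, $\Lambda=\ln|\mathcal Y|$, $k_0=\lceil4LN\Lambda/\delta^2\rceil$ and $n_0=\lceil6LNk_0\Lambda/\delta^2\rceil$. The minimax error over $\mathcal F$ from $n_0$ independent traces is at most $5N^2(2\delta)^{cp}$.*

*Proof.* By the minimax theorem, it suffices to treat an arbitrary prior on $\mathcal F$. Let $S_1,\dots,S_{n_0}$ be the traces. Let $Z_k$ consist of the weights and the first $2Lk$ terms of an auxiliary i.i.d. sequence from each $\mu_j$. The estimator does not observe $Z_k$.

Given $G=(Z_k,S_{\le u})$, put $\bar\mu_j=\mathbb E[\mu_j\mid G]$ and
$$\Delta_{k,u}=\sum_j\mathbb E\,\mathrm{KL}\big(\mathbb E[\mu_j^{\otimes2L}\mid G]\,\big\|\,\bar\mu_j^{\otimes2L}\big),\qquad I_{k,u}=I(Z_k;S_{u+1}\mid S_{\le u}).$$
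Let $Y_j$ be a fresh draw from $\mu_j$, and write $\mathsf H$ for entropy. The chain rule gives
$$\Delta_{k,u}\le2L\sum_j\big[\mathsf H(Y_j\mid Z_k,S_{\le u})-\mathsf H(Y_j\mid Z_{k+1},S_{\le u})\big].$$
Hence $\sum_k\Delta_{k,u}\le2LN\Lambda$. Also $\sum_uI_{k,u}\le\mathsf H(Z_k)\le3LNk_0\Lambda$ for $k<k_0$. By averaging, some $k<k_0$ and $u<n_0$ satisfy $\Delta_{k,u}+I_{k,u}\le\delta^2$. Fix them.

Let $Q$ be the population with weights $w_j$ and classes $\bar\mu_j$, and let $T$ be the law of $S_{u+1}$ given $S_{\le u}$. Comparing both $Q^\circ$ and $T$ with the law of $S_{u+1}$ given $G$, Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(Q^\circ,T)\le\sqrt{\Delta_{k,u}/2}+\sqrt{I_{k,u}/2}\le\delta .$$
The estimator draws a copy of $Z_k$ from its posterior given $S_{\le u}$, forms the corresponding population $Q'$, and reports $V_{Q'}$. Then $\mathbb E\,\mathrm{TV}(Q^\circ,Q'^\circ)\le2\delta$. Lemma 3 and concavity give $\mathbb E|V_Q-V_{Q'}|\le4N^2(2\delta)^{cp}$.

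It remains to compare $Q$ with $P$. Let $f:\mathcal Y^L\to[0,1]$ be the expected average reward of $\mathcal B$ on given contexts and potential rewards. Put $f_j=f-\bar\mu_j^{\otimes L}f$. The function $f_j\otimes f_j$ is bounded by one and has mean zero under $\bar\mu_j^{\otimes2L}$. Therefore
$$\mathbb E\big[(\mu_j^{\otimes L}f_j)^2\mid G\big]\le2\,\mathrm{TV}\big(\mathbb E[\mu_j^{\otimes2L}\mid G],\bar\mu_j^{\otimes2L}\big).$$
Averaging with weights $w_j$ and using Pinsker's inequality gives $\mathbb E(V_P-V_Q)^2\le2\delta$. Since $cp\le1/2$, the lemma follows. ∎

We can now finish the proof. Condition on the context, potential rewards and class attached to each label, but not on which user received it. Let $n_j$ be the number of logged users in class $j$. Let $\tilde P\in\mathcal F$ give class $j$ weight $n_j/n$ and the uniform law on its $n_jL$ labelled rounds.

By exchangeability, the first $n_0$ users are obtained by drawing classes, and then rounds within classes, without replacement. Drawing both with replacement would give independent users from $\tilde P$.

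If rounds are drawn with replacement, any two coincide with probability at most $\sum_{j:n_j>0}(n_j/n)/(n_jL)\le N/(nL)$. Drawing the classes with replacement costs a further $n_0^2/(2n)$ in total variation. So the two schemes differ by at most $\tau=n_0^2LN/n$, and Lemma 4 gives
$$\mathbb E|\hat V-V_{\tilde P}|\le5N^2(2\delta)^{cp}+\tau .$$

In expected absolute value, the average of $f$ over the first $n_0$ users is within $1/(2\sqrt{n_0})$ of $V_P$, and within $1/(2\sqrt{n_0})+\tau$ of $V_{\tilde P}$. Thus
$$\mathbb E|\hat V-V_P|\le5N^2(2\delta)^{cp}+n_0^{-1/2}+2n_0^2LN/n .$$
Choose $2\delta=(\varepsilon/(15N^2))^{1/(cp)}$. Each term is at most $\varepsilon/3$ once $n\ge CL^5N^5\Lambda^4/(\delta^8\varepsilon)$. Since $K\le1/p$, we have $\Lambda\le\ln(nL)+p^{-1}\ln|\mathcal R|$, and the stated $n$ suffices. ∎

### Comparison with Existing Methods

Table 1 compares the guarantees when logged and target sessions have equal length, so that $\theta=p$.

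| Method | Logged users | Relies on |
|---|---|---|
| Importance sampling | $p^{-L}\varepsilon^{-2}$ | propensities |
| Latent coverage [Kwon et al., 2024] | exponential in $N$ | model class |
| Revealing models [Zhang and Jiang, 2025] | polynomial in $L$, $1/\varepsilon$ and condition numbers | model class, rank conditions |
| Theorem 2 | $\tilde O\big(N^6d\,(8N/\varepsilon^2)^{1/((1-\eta)p)}\big)$ | Gaussian model, $L$ at least logarithmic |
| Theorem 3 (lower bound) | $\varepsilon^{-(2-\eta)/p}$ | holds already for $d=2$ |
| Theorem 4 | $\tilde O\big(L^5(2N/\varepsilon)^{C/p}\big)$ | propensities, finite reward set |

*Table 1: Users needed to evaluate an adaptive algorithm within $\varepsilon$, up to logarithmic factors in the accuracy.*

The two earlier model-based results allow more general dynamics than ours. Within latent bandits, Theorem 2 removes the exponential dependence on $N$ of the first and the rank conditions of the second. Theorem 3 shows that the rate $\varepsilon^{-2}$ must then be given up. The exponent $2/\theta$ reaches $2$ exactly when logs become long enough for per-user replay. Below that point, doubling either the exploration probability or the logged session length halves the exponent.

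Theorem 4 is consistent with the hardness of model-free evaluation proved by Zhang and Jiang [2025]. Their estimators may query the target algorithm only on logged histories, whereas ours also queries it on recombined ones.

## 4 Conclusion

We determined the accuracy exponent of offline evaluation and offline optimization in latent contextual bandits with Gaussian noise. It equals $2/\theta$, and maximum likelihood attains it without recovering the classes. With recorded propensities, a bound on the number of classes gives polynomial evaluation even without a reward model.

Three questions remain open. The constant $C$ in Theorem 4 is very large, and we do not know whether the exponent $2/\theta$ extends to clicks or to class-dependent variances. We have not determined the best dependence on $N$. Finally, we do not know whether a polynomial-time estimator can achieve these rates.

## References

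- A. Chaganty and P. Liang. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.
- E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics*, 2017.
- A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. arXiv:1602.07616, 2016.
- M. Dudík, D. Erhan, J. Langford and L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*, 2012.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.
- J. Kwon, S. Mannor, C. Caramanis and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
- L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
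- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- E. Stein. Interpolation of linear operators. *Transactions of the AMS*, 1956.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 2020.
- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134, 2025.
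- L. Zhou and E. Brunskill. Latent contextual bandits and their application to personalized recommendations for new users. arXiv:1604.06743, 2016.
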